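\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\title[Smallest Models of Generic Electrical Networks]{Generic Electrical Networks with Edges of Order at Least Two Have a Unique Smallest Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kron reduction seeks a smaller network with the same terminal behavior. We determine how far such a reduction can go in the time domain, for generic generalized electrical networks with at least three terminals and edges of order at least two. The equivalent network with the fewest parameters is unique. It is obtained by deleting the parts attached at a single vertex and merging two-terminal subnetworks. In particular, if the graph is simple and $3$-connected, then three terminals determine the graph and every component, among all networks with no more parameters. When edges of order one are allowed, the number of smallest models is generically finite but can exceed one.
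\end{abstract}

\maketitle

\section{Introduction}

The generators of a power system see the transmission network only through the voltages and currents at their terminals. At a single frequency, a network with $b$ terminals is described by $b(b-1)/2$ admittances, however large it is, and Kron reduction computes them by eliminating all the internal vertices. To study transients one needs a reduced network that is equivalent to the original for all waveforms.

Caliskan and Tabuada \cite{CT} posed this problem for \emph{generalized electrical networks}, in which every edge obeys a linear differential equation. They proved that the internal vertices can be eliminated, without raising the order of the equations, if all edge admittances are constant multiples of one rational function. They also showed by examples that without this condition the elimination is sometimes possible and sometimes not. The question that motivates their work is to find the smallest network with a given terminal behavior.

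We answer this question for generic networks with at least three terminals and edges of order at least two, measuring a network by its number of parameters. Two reductions are evident: a part attached at one vertex can be deleted, and a part attached at two vertices can be merged into one edge. Theorem~\ref{mainthm} states that these reductions already produce a smallest model, and that \emph{there is no other}. The competing networks may have any graph and edges of any order, and they need not be generic.

For a simple $3$-connected graph neither reduction applies. The behavior at any three vertices then determines the number of hidden vertices, their interconnection and every component, among all networks with no more parameters. There is no restriction on the size of the graph, and planarity is not required. For edges of order at least one we prove that the ambiguity is generically finite (Theorem~\ref{finitethm}) and that uniqueness can fail on an open set (Example~\ref{twostars}).

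Kron reduction at one frequency is surveyed in \cite{DB}, and behavioral equivalence of RLC circuits is studied in \cite{VW}. An exact time-domain reduction of arbitrary RL networks is given in \cite{SDDG}; its output is a state-space model, not a network. Recovery of a resistive network from its terminals is understood for circular planar graphs \cite{CIM,CGV}. It requires at most $b(b-1)/2$ edges, and gives the graph only up to $Y$--$\Delta$ conversions. Examples in which reactive elements help to recover the values on a known graph appear in \cite{Ley}, and identifiability of series-parallel circuits is treated in \cite{BS}. An unknown weighted graph is recovered from boundary spectral data in \cite{BILL}, under a ``two-points condition'' which requires the boundary to distinguish all internal vertices by their distances. Metric graphs with rationally independent lengths are recovered from their spectra in \cite{GS}, by means of travel times, which lumped networks do not have. Generic identifiability of directed signal-flow networks with known topology is studied in \cite{HGB}.

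Our strategy of comparing dimensions and tangent spaces at a generic point, and of recovering the graph by Whitney's theorem, comes from rigidity theory \cite{Con,GTT}. The main new step is the independence statement in Lemma~\ref{independence}, which we prove by a perturbation argument and matroid intersection.

\section{Notation and Definitions}

We write $\R_+$ for the positive reals, $\bar n=\{1,\ldots,n\}$, and $\one_k$ for the $k$th standard basis vector. The space of real polynomials of degree at most $d$ is $\R[s]_d$; it is zero if $d<0$. For column vectors, $x\wedge y=xy^T-yx^T$, which vanishes exactly when $x$ and $y$ are linearly dependent.

Graphs are finite and connected, and may have loops and parallel edges. The edges of $\G$ are labeled by $\bar e$ and oriented arbitrarily. The vertices are split into a set $\mathcal V_b$ of $b$ \emph{boundary vertices}, or terminals, and a set of \emph{internal vertices}. The corresponding rows of the incidence matrix $B$ form $B_b$ and $B_i$.

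We call $\G$ \emph{irreducible} if $b\ge3$, it has no loops or parallel edges, and every nonempty set of internal vertices has at least three neighbors outside itself. A simple $3$-connected graph is irreducible for every choice of at least three boundary vertices. Let $\G^+$ be obtained by adding a new edge between every two boundary vertices. If $\G$ is irreducible, then $\G^+$ is $3$-connected or has only three vertices.

A property of finitely many real parameters holds \emph{generically} if it holds outside the zero set of some nonzero polynomial. We use the following standard facts \cite{BCR,vdD}. Projections of semialgebraic sets are semialgebraic. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial. A semialgebraic surjection onto an open set has a section that is smooth on some open ball. If all fibers of a semialgebraic surjection have dimension $d$, then the dimensions of its domain and image differ by $d$.

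We will also need Menger's theorem and two further classical results.

\begin{lemma}[Edmonds \cite{Edm}]\label{edmonds}
Two matroids on a finite set $E$, with rank functions $\rho_1$ and $\rho_2$, have a common independent set of cardinality $\min_{Z\subseteq E}\big(\rho_1(Z)+\rho_2(E\setminus Z)\big)$.
\end{lemma}

\begin{lemma}[Whitney \cite{Whi}]\label{whitney}
Suppose that a bijection between the edges of a loopless $3$-connected graph and the edges of a connected graph preserves cycles in both directions. Then it is induced by an isomorphism of the graphs.
\end{lemma}

The conclusion of Lemma~\ref{whitney} is also clear for a triangle with some edges doubled.

\section{Kirchhoff's Laws on Irreducible Graphs}

This section concerns resistive networks. The boundary potentials, edge voltages and edge currents allowed by Kirchhoff's laws form the space
\[
\Lambda=\{(\psi,V,I)\in\R^b\times\R^e\times\R^e:\ V\in B_b^T\psi+\im B_i^T,\ B_iI=0\},
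\]
which has dimension $b+e$. The terminal currents are $B_bI$. For conductances $c\in\R_+^e$ let $C=\diag(c)$ and
\[
\Gamma=B_i^T(B_iCB_i^T)^{-1}B_i,\qquad U=(1-\Gamma C)B_b^T,\qquad F(c)=U^TCU,
\]
with $\Gamma=0$ if there are no internal vertices. For each $\psi$, the unique point of $\Lambda$ with $I=CV$ has $V=U\psi$ and $B_bI=F\psi$. Let $u_k^T$ be row $k$ of $U$. Differentiation gives
\begin{equation}\label{deriv}
\frac{\partial F}{\partial c_j}=u_ju_j^T,\qquad
\frac{\partial u_k}{\partial c_j}=-\Gamma_{kj}u_j,\qquad
\frac{\partial\Gamma_{kl}}{\partial c_j}=-\Gamma_{kj}\Gamma_{jl}.
\end{equation}
The matrix $F$ is a Schur complement of $BCB^T$. By the Cauchy--Binet formula, $\det(B_iCB_i^T)$ and $\det(B_iCB_i^T)F$ are affine in each $c_k$.

\begin{lemma}\label{basic}
Let $\G$ be irreducible, and let $\alpha,\beta$ be diagonal $e\times e$ matrices.
\begin{enumerate}
\item[(a)] If $I^T\alpha I=0$ for all $I\in\ker B_i$, then $\alpha=0$.
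\item[(b)] If $V^T\beta V=0$ for all $V\in\im B^T$, then $\beta=0$.
\item[(c)] For generic $c$, we have $u_k\wedge u_l\ne0$ for all $k\ne l$.
\end{enumerate}
\end{lemma}

\textit{Proof.} (a) Identify all the boundary vertices. The resulting graph has cycle space $\ker B_i$ and has no cut with fewer than three edges. By Menger's theorem, edge $k$ is a loop in it or lies on two cycles with no other common edge. Polarization gives $\alpha_{kk}=0$.

(b) We have $B\beta B^T=0$. Since $\G$ is simple, each $-\beta_{kk}$ is an off-diagonal entry of this matrix.

(c) Suppose first that $k$ and $l$ share a vertex. We use the rubber band argument of \cite{LLW}. By irreducibility and Menger's theorem, the three ends of these edges are joined to distinct boundary vertices by disjoint paths, each containing just one boundary vertex. Let the conductances on these paths tend to infinity, with the others fixed. The minimal energy stays bounded, so the voltages along the paths tend to zero. Hence $u_k$ and $u_l$ have independent limits.

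Now suppose that $u_k\wedge u_l$ vanishes identically for some $k\ne l$. Choose $c$ at which adjacent edges have independent vectors. Then every $u_j$ is nonzero, $u_l=\lambda u_k$ for some $\lambda$, and $S=\{j:u_k\wedge u_j=0\}$ is a matching containing $k$ and $l$. Differentiating $u_k\wedge u_l=0$ gives $(\lambda\Gamma_{kj}-\Gamma_{lj})\,u_k\wedge u_j=0$. So $\Gamma z$ is supported on $S$, where $z=\one_l-\lambda\one_k$.

The vector $I=z-C\Gamma z$ satisfies $B_iI=0$ and $B_bI=U^Tz=0$. It is supported on a matching, hence is zero. Thus $C^{-1}z=\Gamma z$ is the voltage of a nonzero potential that vanishes on the boundary. A nonzero level set of this potential is a set of internal vertices left by at most two edges, contrary to irreducibility.\hfill$\Box$

\medskip
Fix an irreducible $\G$ and $c\in\R_+^e$ as in Lemma~\ref{basic}(c). Put $A=C^{1/2}U$, with rows $a_k^T$, and $\Pi=C^{1/2}\Gamma C^{1/2}$, $\Pi^\perp=1-\Pi$. Then $\Pi$ is an orthogonal projection, and
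\begin{equation}\label{ranges}
\Pi A=0,\qquad \im\Pi^\perp=C^{-1/2}\ker B_i,\qquad \im\Pi+\im A=C^{1/2}\im B^T.
\end{equation}
For $x\in\R^e$ and $X=\diag(x)$, the variation $\delta c_k=c_kx_k$ produces
\begin{equation}\label{variation}
\delta F=A^TXA,\quad \delta A=\tfrac12XA-\Pi XA,\quad \delta\Pi=\tfrac12(X\Pi+\Pi X)-\Pi X\Pi.
\end{equation}
Define
\[
L_k(x)=-a_k\wedge\delta a_k=\sum_l\Pi_{kl}x_l\,a_k\wedge a_l .
\]
Let $K$ be the space of $x$ with $A^TXA=0$ and $L_k(x)=0$ for all $k$. These variations change neither $F$ nor the direction of any $a_k$. The expression $\sum_kx'_kL_k(x)$ is antisymmetric in $x$ and $x'$, so
\begin{equation}\label{orth}
\sum_kn_kL_k(x)=0\qquad(n\in K,\ x\in\R^e).
\end{equation}

For $n\in K$ and $X=\diag(n)$ there is a unique diagonal matrix $\alpha$ with $\Pi XA=-\alpha A$. Set
\[
\beta=X+\alpha,\qquad M(n)=\Pi\beta\Pi-\Pi^\perp\alpha\Pi^\perp .
\]
These matrices are linear in $n$. We write $\alpha_k,\beta_k$ for the diagonal entries. From $\alpha A=-\Pi XA$ and $\beta A=\Pi^\perp XA$ we obtain
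\begin{equation}\label{identities}
\Pi\beta A=0,\quad A^T\beta A=0,\quad M(n)A=0,\quad M(n)XA=-\alpha\beta A.
\end{equation}
The next two lemmas will show that one pole on each edge suffices to detect every variation in $K$.

\begin{lemma}\label{partition}
Let $S_0,S_1,\ldots,S_r$ partition $\bar e$, where only $S_0$ may be empty. Let $K_0$ consist of the $n\in K$ that vanish on $S_0$ and for which $M(n)$ is block diagonal with respect to the partition. Then $\dim K_0\le\sum_{j=1}^r(|S_j|-1)$.
\end{lemma}

\textit{Proof.} Start with $K_0$. As long as the restriction map from the current subspace to some $\R^{S_j}$ is neither zero nor onto, pass to its kernel. This lowers the dimension by at most $|S_j|-1$, and happens at most once for each $j\ge1$. We arrive at a subspace $K_*$ whose restriction to each class is zero or onto. It suffices to show that $K_*=0$.

Suppose the restriction to a class $S$ is zero. For $n\in K_*$ and $l\in S$, the last identity in \eqref{identities} gives $\alpha_l\beta_l=0$. Since $\beta_l-\alpha_l=n_l=0$, both $\alpha$ and $\beta$ vanish on $S$.

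Suppose the restriction to $S$ is onto. Let $k\in S$ and let $n\in K_*$ restrict to $\one_k$. The same identity gives
\[
M(n)_{lk}\,a_k=-\alpha_l\beta_l\,a_l\qquad(l\in S).
\]
For $l\in S\setminus\{k\}$ the vectors $a_k,a_l$ are independent, so $M(n)_{lk}=0$ and $\alpha_l=\beta_l=0$. Row $k$ of $M(n)A=0$ then gives $M(n)_{kk}=0$. Next let $j\in S\setminus\{k\}$, and let $n'\in K_*$ restrict to $\one_j$. Polarizing the last identity in \eqref{identities} gives, for $l\in S$,
\[
M(n)_{lj}\,a_j+M(n')_{lk}\,a_k=-(\alpha_l\beta'_l+\alpha'_l\beta_l)\,a_l=0 .
\]
Hence $M(n)_{lj}=0$, and the whole block of $M(n)$ indexed by $S$ vanishes. The elements of $K_*$ that restrict to a standard basis vector of $\R^S$ span $K_*$. So this block vanishes for every $n\in K_*$.

The two cases show that $M(n)\alpha=M(n)\beta=0$ for $n\in K_*$. Multiplying on both sides by $\Pi^\perp$ and by $\Pi$, respectively, we get $(\Pi^\perp\alpha\Pi^\perp)^2=(\Pi\beta\Pi)^2=0$. These matrices are real and symmetric, so $\Pi^\perp\alpha\Pi^\perp=\Pi\beta\Pi=0$. By \eqref{ranges}, the first two identities in \eqref{identities}, and Lemma~\ref{basic}(a),(b), we conclude that $\alpha=\beta=0$. Thus $n=0$.\hfill$\Box$

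\begin{lemma}\label{detect}
There exist distinct $\tau_1,\ldots,\tau_e\in\R$ and $m_1,\ldots,m_e\in\R_+$ with the following property. Put
\[
J_k(n)=\sum_{l\ne k}\frac{m_l\,M(n)_{kl}}{\tau_k-\tau_l}\,a_k\wedge a_l .
\]
If $x\in\R^e$ and $n\in K$ satisfy $L_k(x)+J_k(n)=0$ for all $k$, then $n=0$.
\end{lemma}

\textit{Proof.} Consider the $e$-dimensional space of pairs $(z,n)\in K^\perp\oplus K$. In the complete graph on $\{0\}\cup\bar e$, label $\{0,k\}$ by the linear functional $z_k$, and label $\{k,l\}\subseteq\bar e$ by $M(n)_{kl}$. We claim that the labels of some spanning tree are linearly independent.

Apply Lemma~\ref{edmonds} to the graphic matroid and the linear matroid of the labels. Let a set $Z$ of pairs have connected components $\{0\}\cup S_0,S_1,\ldots,S_r$. Its graphic rank is $e-r$. Its complement contains all pairs that join different components. The common kernel of their labels consists of the $(z,n)$ with $z$ supported on $S_0$ and $M(n)$ block diagonal. Let $d$ be the dimension of the restriction of $K$ to $S_0$. These $z$ form a space of dimension $|S_0|-d$. By Lemma~\ref{partition}, these $n$ form a space of dimension at most $d+\sum_{j\ge1}(|S_j|-1)$. The common kernel therefore has dimension at most $e-r$, and the labels outside $Z$ have rank at least $r$. This proves the claim.

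Root the tree at $0$ and renumber $\bar e$ so that parents precede children. Let $\ell_k$ be the label of the pair joining $k$ to its parent. Choose a linear functional $\chi$ on matrices such that $\chi_{kl}=\chi(a_k\wedge a_l)\ne0$ for all $k\ne l$, and define
\[
R_k^{j}(z,n)=z_k+\sum_{l\le j,\ l\ne k}\frac{m_l\chi_{kl}}{\tau_k-\tau_l}\,M(n)_{kl}.
\]
We choose $\tau_j,m_j$ inductively so that $R_1^j,\ldots,R_j^j,\ell_{j+1},\ldots,\ell_e$ are independent. This holds for $j=0$. As $\tau_{j+1}$ varies, the functionals $R_{j+1}^j$ span a space containing $z_{j+1}$ and all $M(n)_{j+1,l}$ with $l\le j$. In particular this space contains $\ell_{j+1}$. So for some $\tau_{j+1}\notin\{\tau_1,\ldots,\tau_j\}$ we can replace $\ell_{j+1}$ by $R_{j+1}^j=R_{j+1}^{j+1}$ and retain independence. A sufficiently small $m_{j+1}>0$ completes the step.

Finally, suppose that $L_k(x)+J_k(n)=0$ for all $k$. By \eqref{orth}, $z_k=\chi(L_k(x))$ defines an element of $K^\perp$. We have $R_k^e(z,n)=0$ for all $k$, so $n=0$.\hfill$\Box$

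\medskip
We also need to know that the function $F$ determines the graph, even after a separate change of variable on each edge.

\begin{lemma}\label{static}
Let $\G$ be irreducible, and let $\hat\G$ be a graph with the same boundary vertices and edge labels. Suppose that
\[
\hat F(\Phi_1(c_1),\ldots,\Phi_e(c_e))=F(c)
\]
on an open box in $\R_+^e$, where the $\Phi_k$ are smooth and positive. Then every $\Phi_k$ is the identity, and some isomorphism from $\G$ to $\hat\G$ fixes the boundary vertices and the edge labels.
\end{lemma}

\textit{Proof.} By Lemma~\ref{basic}(c) and continuity, it suffices to treat boxes on which no $u_k$ vanishes. As functions of the $k$th conductance alone, $\tr F$ and $\tr\hat F$ are nonconstant fractional linear maps. Hence $\Phi_k$ is fractional linear. By \eqref{deriv}, $\Phi_k'\hat u_k\hat u_k^T=u_ku_k^T$. So $\hat u_k=\lambda_ku_k$, where $\lambda_k=\pm(\Phi_k')^{-1/2}$. There is therefore a constant matrix $G_k\in SL_2(\R)$ with
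\[
G_k(1,c_k)^T=\lambda_k(c_k)\,(1,\Phi_k(c_k))^T.
\]
Let $G$ be the linear map that fixes $\psi$ and acts by $G_k$ on $(V_k,I_k)$. The points of $\Lambda$ with all $V_k\ne0$ and with $(I_k/V_k)_k$ in the box form a nonempty open subset. The map $G$ sends them into $\hat\Lambda$ and preserves their terminal currents. By linearity and dimension, $G$ is an isomorphism of $\Lambda$ onto $\hat\Lambda$ that preserves terminal currents.

The map $\pi(\psi,V,I)=(\psi,V,0)$ preserves both $\Lambda$ and $\hat\Lambda$. So $G^{-1}\pi G-\pi$ sends $\Lambda$ to points of $\Lambda$ with zero boundary potentials and zero terminal currents. It acts on each edge by a matrix of trace zero, hence has the form
\[
(V,I)\mapsto(\gamma V+\alpha I,\ \beta V-\gamma I)
\]
with diagonal $\alpha,\beta,\gamma$. Thus for all $V\in\im B^T$ and $I\in\ker B_i$ we have
\[
\gamma V,\ \alpha I\in\im B_i^T,\qquad \beta V,\ \gamma I\in\ker B .
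\]
It follows that $I^T\alpha I=V^T\beta V=V^T\gamma^2I=0$. Lemma~\ref{basic} gives $\alpha=\beta=0$, and a solution with $I=CV$ and all $V_k\ne0$ gives $\gamma=0$. Therefore $G_k=\diag(\lambda_k,\lambda_k^{-1})$ with $\lambda_k$ constant, and $\Phi_k(c_k)=c_k/\lambda_k^2$.

The edge voltages of $\hat\G^+$ are thus those of $\G^+$ multiplied by the $\lambda_k$, with factor $1$ on the added edges. Cycles are the minimal supports of linear relations among edge voltages, so the two graphs have the same cycles. By Lemma~\ref{whitney} they are related by an isomorphism that fixes all edge labels. It fixes the boundary vertices, because it fixes the added edges and $b\ge3$. The relation on a cycle has coefficients $\pm1$ in both graphs, so $|\lambda_k|$ is constant along each cycle. Every edge lies on a cycle with an added edge. Hence $\lambda_k^2=1$.\hfill$\Box$

\section{Main Result}

We use the networks of \cite{CT}, recording the order of each edge separately.

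\begin{definition}
A \emph{generalized electrical network} $\N=(\G,\mathcal V_b,P,Q)$ consists of a graph, its boundary vertices, and lists $P=(p_k)$ and $Q=(q_k)$ of nonzero polynomials with nonnegative coefficients. Edge $k$ has the constitutive relation
\begin{equation}\label{constitutive}
p_k\Big(\frac d{dt}\Big)I_k=q_k\Big(\frac d{dt}\Big)V_k,
\end{equation}
the \emph{admittance} $y_k=q_k/p_k$, and the \emph{order} $\nu_k=\max(\deg p_k,\deg q_k)$. The \emph{size} of $\N$ is its number of parameters,
\[
|\N|=\sum_k(2\nu_k+1).
\]
Two networks are \emph{isomorphic} if their graphs, with orientations ignored, are related by an isomorphism that fixes the boundary vertices and matches edges with proportional pairs $(p_k,q_k)$.
\end{definition}

\begin{definition}
The \emph{terminal behavior} $\B_\N$ is the set of pairs $(\psi,B_bI)$, where $(\psi,V,I):\R\to\Lambda$ is smooth and satisfies \eqref{constitutive} on every edge.
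\end{definition}

The \emph{admittance matrix} of $\N$ is $Y(s)=F(y_1(s),\ldots,y_e(s))$. Let
\[
D=\det\big(B_i\diag(y)B_i^T\big)\prod_kp_k .
\]
Both $D$ and $DY$ are polynomial in $s$, of degree at most $\sum_k\nu_k$, and $D(s)>0$ for $s>0$. Up to sign, $D$ is the determinant of the square system of differential equations for the edge currents and internal potentials. By Cramer's rule,
\begin{equation}\label{cramer}
D\Big(\frac d{dt}\Big)B_bI=(DY)\Big(\frac d{dt}\Big)\psi .
\end{equation}
Hence, for $s>0$ and constant vectors $\psi_0,I_0$, the pair $(\psi_0,I_0)\exp(st)$ belongs to $\B_\N$ exactly when $I_0=Y(s)\psi_0$. In particular, $\B_\N$ determines $Y$.

We study the following problem.

\begin{problem}[Smallest model]\label{mainprob}
Given $\N$, find all networks $\hat\N$ of least size such that $\B_{\hat\N}=\B_\N$.
\end{problem}

If $b\ge3$ and $\G$ is not irreducible, one of the following operations applies.
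\begin{enumerate}
\item[(R1)] Delete a loop, or a set of internal vertices with just one neighbor outside itself.
\item[(R2)] If (R1) does not apply, take two parallel edges, or all the edges meeting a set of internal vertices with just two neighbors outside itself. Replace this two-terminal subnetwork by one edge with the same admittance, written as in \eqref{cramer}.
\end{enumerate}
The new edge in (R2) has nonnegative coefficients by the matrix-tree theorem. Both operations reduce the number of edges, so they lead to a network on an irreducible graph. We call it a \emph{core} of $\N$. We can now state the main result.

\begin{theorem}\label{mainthm}
Fix a graph $\G$ with at least three boundary vertices, and orders $\nu_k\ge2$. For generic coefficients $(P,Q)$, a core $\N_0$ of $\N=(\G,\mathcal V_b,P,Q)$ is the unique solution of Problem~\ref{mainprob}. That is, $\B_{\N_0}=\B_\N$, and every network $\hat\N$ with
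\[
\B_{\hat\N}=\B_\N\qquad\text{and}\qquad|\hat\N|\le|\N_0|
\]
is isomorphic to $\N_0$. If $\G$ is irreducible, this holds with $\N_0=\N$.
\end{theorem}

The proof uses networks that are close to resistive ones. Consider any graph and any $c\in\R_+^e$ for which all $u_k\ne0$, and define $A$ and $\Pi$ as before. Index the poles by $\mu=(k,j)$, where $k\in\bar e$ and $1\le j\le\nu_k$. For distinct $t_\mu<0$, weights $\xi_\mu>0$ and small $\varepsilon>0$, set
\begin{equation}\label{weak}
y_k(s)=c_k\Big(1+\varepsilon\sum_{\mu=(k,j)}\frac{\xi_\mu^2}{t_\mu-s}\Big),\qquad p_k(s)=\prod_{\mu=(k,j)}(s-t_\mu).
\end{equation}
Let $T=\diag(t_\mu)$, let $\Xi$ have columns $\xi_\mu\one_k$, and put $E=\varepsilon\Xi(T-s)^{-1}\Xi^T$. The scaled voltages $v=C^{1/2}V$ satisfy $v=A\psi-\Pi Ev$, and the terminal currents are $A^T(1+E)v$. Therefore
\begin{equation}\label{spectral}
Y=F+\varepsilon A^T\Xi\,(T+\varepsilon\Xi^T\Pi\Xi-s)^{-1}\Xi^TA
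=F+\varepsilon\sum_\mu\frac{r_\mu r_\mu^T}{\sigma_\mu-s}.
\end{equation}
Here the $\sigma_\mu$ are the eigenvalues of $T+\varepsilon\Xi^T\Pi\Xi$, and the $r_\mu$ are the images of its unit eigenvectors under $A^T\Xi$. The eigenvalues are simple, so these quantities are analytic in all parameters near $\varepsilon=0$. Writing $\mu=(k,j)$ and $\mu'=(l,j')$, we have
\begin{equation}\label{expansion}
\sigma_\mu=t_\mu+O(\varepsilon),\qquad
r_\mu=\xi_\mu a_k+\varepsilon\sum_{\mu'\ne\mu}\frac{\xi_\mu\xi_{\mu'}\Pi_{kl}}{t_\mu-t_{\mu'}}\,\xi_{\mu'}a_l+O(\varepsilon^2).
\end{equation}

\begin{lemma}\label{core}
Fix a graph with $b\ge3$, orders $\nu_k\ge1$, and a sequence of operations leading to a core $\N_0$. For generic $\N$ we have $\B_{\N_0}=\B_\N$, and the order of each edge of $\N_0$ is the sum of the orders merged into it. Any generic property of networks with the graph and orders of $\N_0$ holds for the core of a generic $\N$.
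\end{lemma}

\textit{Proof.} It suffices to treat one operation. A part deleted by (R1) draws no net current, and it admits the trajectory with zero voltages and currents. So (R1) preserves the behavior.

In (R2), since (R1) does not apply, every edge of the subnetwork lies on a path between its two terminals. Making the conductances off that path small shows that its vector $u_k$, computed in the subnetwork, is generically nonzero. By \eqref{expansion}, for small $\varepsilon$ the constant term, poles and residues of the scalar admittance in \eqref{spectral} can be varied independently. Thus the polynomial map to the coefficients of the new edge, whose order is the sum of the merged orders, has an open set in its image. Generic properties therefore pull back to generic properties.

In particular, the two polynomials of the new edge are generically coprime. The voltage across the subnetwork is a free variable, so by the elimination theorem \cite{PW} its behavior is given by one differential equation. This equation divides \eqref{cramer}, and by coprimality the two are equivalent.\hfill$\Box$

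\medskip
For an arbitrary network define
\[
W_k(s)=\frac{u_k(y(s))\,u_k(y(s))^T}{p_k(s)^2},\qquad \omega_k=p_k\,dq_k-q_k\,dp_k,
\]
where $d$ denotes the differential with respect to the coefficients. By \eqref{deriv},
\begin{equation}\label{dY}
dY=\sum_k\omega_kW_k .
\end{equation}
If $p_k,q_k$ are coprime of degree $\nu_k$, then $\omega_k$ maps the variations of $(p_k,q_k)$ onto $\R[s]_{2\nu_k}$, and its kernel is the direction of common scaling.

\begin{lemma}\label{independence}
Let $\G$ be irreducible and $\nu=\min_k\nu_k\ge1$. For generic $(P,Q)$, the matrix $Y$ has $\sum_k\nu_k$ distinct poles, and
\begin{equation}\label{relation}
\sum_kh_kW_k=0,\qquad h_k\in\R[s]_{2\nu_k+\nu-1},
\end{equation}
implies that every $h_k$ is zero.
\end{lemma}

\textit{Proof.} After denominators are cleared, each assertion follows from the nonvanishing of a polynomial in $(P,Q)$. For the first, take the discriminant of $D$ times the resultant of $D$ and $\tr(DY)$. For the second, take a maximal minor. It suffices to find one example, and we use \eqref{weak} with $c$ as in Lemma~\ref{basic}(c). The first assertion then follows from \eqref{spectral}.

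\emph{Normalized variations.} Call a variation of $(c,t,\xi)$ \emph{normalized} if $\delta\sigma_\mu=0$ and $\delta\|r_\mu\|=0$ for all $\mu$. At $\varepsilon=0$ the map $(t,\xi)\mapsto(\sigma_\mu,\|r_\mu\|)_\mu$ has invertible differential. So for small $\varepsilon$, each $x\in\R^e$ determines a unique normalized variation with $\delta c_k=c_kx_k$, and it depends analytically on $\varepsilon$. By \eqref{expansion},
\begin{equation}\label{order0}
r_\mu\wedge\delta r_\mu=-\xi_\mu^2L_k(x)+O(\varepsilon).
\end{equation}

For $x=n\in K$ we need the next term. Put $\gamma=(\alpha+\beta)/2$, so that $\delta A=\gamma A$. Consider first the variation with $\delta t_\mu=0$ and $\delta\xi_\mu=-\gamma_k\xi_\mu$. It fixes every $\xi_\mu a_k$. By \eqref{variation},
\[
\delta\Pi-\gamma\Pi-\Pi\gamma=-\alpha\Pi-\Pi\alpha-\Pi X\Pi=-M(n)-\alpha ,
\]
so it changes $\xi_\mu\xi_{\mu'}\Pi_{kl}$ by $-\xi_\mu\xi_{\mu'}(M(n)+\alpha)_{kl}$. Terms with $l=k$ disappear on taking the wedge product with $a_k$. Hence \eqref{expansion} gives
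\begin{equation}\label{order1}
\delta r_\mu=O(\varepsilon),\qquad r_\mu\wedge\delta r_\mu=-\varepsilon\xi_\mu^2\tilde J_\mu(n)+O(\varepsilon^2),
\end{equation}
where
\[
\tilde J_\mu(n)=\sum_{\mu'\ne\mu}\frac{\xi_{\mu'}^2M(n)_{kl}}{t_\mu-t_{\mu'}}\,a_k\wedge a_l .
\]
The normalized variation differs from this one by a variation of $(t,\xi)$ of size $O(\varepsilon)$. That correction contributes $O(\varepsilon^2)$ to $r_\mu\wedge\delta r_\mu$, because at $\varepsilon=0$ the direction of $r_\mu$ does not depend on $(t,\xi)$. So \eqref{order1} holds for the normalized variation as well.

\emph{The limiting equations.} Suppose that \eqref{relation} holds. The variations of $y_k$ are exactly the elements of $\R[s]_{2\nu_k}/p_k^2$, and $\delta y_k(\infty)=\delta c_k$. Removing the leading terms at infinity one at a time, we can write
\[
\frac{h_k}{p_k^2}=\sum_{d=0}^{\nu-1}s^d\,\delta_dy_k\qquad(k\in\bar e),
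\]
where $\delta_0,\ldots,\delta_{\nu-1}$ are variations and $\delta_d$ is normalized for $d\ge1$. Then $\sum_ds^d\delta_dY=0$. Substitute \eqref{spectral}. The double poles give $\delta_0\sigma_\mu=0$, and the simple poles then give
\begin{equation}\label{residues}
\sum_d\sigma_\mu^d\,\delta_dr_\mu=0 .
\end{equation}
In particular $\delta_0$ is normalized too. The polynomial part expresses each $\delta_dF$ as $\varepsilon$ times a linear function, with bounded coefficients, of the vectors $\delta_{d'}r_\mu$.

Write the vector $x$ that determines $\delta_d$ as $z^d+n^d/\varepsilon$, with $z^d\in K^\perp$ and $n^d\in K$. Take the equations for $\delta_dF$ together with the wedge products of \eqref{residues} with $r_\mu$. By \eqref{order0} and \eqref{order1}, they form a linear system in the $(z^d,n^d)$ whose coefficients converge as $\varepsilon\to0$. The limit is equivalent to
\begin{equation}\label{limit}
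A^T\diag(z^d)A=0,\qquad\sum_dt_\mu^d\big(L_k(z^d)+\tilde J_\mu(n^d)\big)=0 .
\end{equation}
If \eqref{limit} has only the zero solution, the same is true of the system for small $\varepsilon>0$. Then all $\delta_d$, and hence all $h_k$, vanish.

\emph{Choice of the poles.} Take $\tau,m$ from Lemma~\ref{detect} and set
\[
t_{(k,j)}=-j+\eta\tau_k,\qquad\xi_{(k,j)}^2=\eta m_k .
\]
Keep only the equations with $j\le\nu$, and let $\eta\to0^+$. Then $\tilde J_{(k,j)}\to J_k$, and the second group of equations becomes
\[
\sum_{d=0}^{\nu-1}(-j)^d\big(L_k(z^d)+J_k(n^d)\big)=0\qquad(k\in\bar e,\ j\in\bar\nu).
\]
Inverting the Vandermonde matrix gives $L_k(z^d)+J_k(n^d)=0$ for all $k$ and $d$. By Lemma~\ref{detect}, $n^d=0$. Then $z^d\in K\cap K^\perp$, so $z^d=0$. Consequently \eqref{limit} has only the zero solution for small $\eta>0$.\hfill$\Box$

\medskip
\textit{Proof of Theorem~\ref{mainthm}.} By Lemma~\ref{core} we may assume that $\G$ is irreducible. We prove the stronger statement in which $\hat\N$ is only required to have the same admittance matrix as $\N$.

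\emph{Step 1: a smooth family of competitors.} The graph and orders of $\hat\N$ range over a finite set, since $|\hat\N|\le|\N|$. The coefficient vectors $\theta=(P,Q)$ that admit a nonisomorphic $\hat\N$ with $\hat Y=Y$ therefore form a semialgebraic set. Suppose that it has an interior point. Then on some open ball we can choose $\hat\N$ with a fixed graph, with $\hat e$ edges of fixed orders $\hat\nu_f$, and with coefficients that depend smoothly on $\theta$. We may assume that on this ball the coefficients are positive, each pair $p_k,q_k$ is coprime, and the conclusions of Lemma~\ref{independence} hold.

\emph{Step 2: comparison of tangent spaces.} By \eqref{dY},
\begin{equation}\label{compare}
\sum_k\omega_kW_k=\sum_f\hat\omega_f\hat W_f .
\end{equation}
The image of the left side is $\mathcal T=\bigoplus_k\R[s]_{2\nu_k}W_k$, of dimension $|\N|$. It lies in $\sum_f\R[s]_{2\hat\nu_f}\hat W_f$, of dimension at most $|\hat\N|$. Hence $|\hat\N|=|\N|$, the two spaces coincide, and the second sum is direct.

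Identify $\mathcal T$ with $\mathcal P=\bigoplus_k\R[s]_{2\nu_k}\subset\R[s]^e$ by taking the coefficients of the $W_k$. Since $\nu\ge2$, Lemma~\ref{independence} gives independence up to degrees $2\nu_k+1$. So if $Z$ and $sZ$ both lie in $\mathcal T$, the vector of $sZ$ is $s$ times the vector of $Z$. Writing $h_f=(h_{fk})_k$ for the vector of $\hat W_f$, we obtain
\begin{equation}\label{module}
\mathcal P=\bigoplus_f\R[s]_{2\hat\nu_f}\,h_f,\qquad h_{fk}\in\R[s]_{2(\nu_k-\hat\nu_f)} .
\end{equation}
The $h_f$ generate the module $\R[s]^e$, so $\hat e\ge e$. On the other hand, all $\sum\nu_k$ poles of $Y$ are roots of $\hat D$, so $\sum\hat\nu_f\ge\sum\nu_k$. As the sizes are equal, $\hat e\le e$. Thus $\hat e=e$, and the $h_f$ are a basis of the module.

Write $\one_k=\sum_fg_{fk}h_f$. Since $s^{2\nu_k}\one_k\in\mathcal P$, equations \eqref{module} and \eqref{compare} give
\begin{equation}\label{forms}
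g_{fk}\in\R[s]_{2(\hat\nu_f-\nu_k)},\qquad\hat\omega_f=\sum_kg_{fk}\,\omega_k .
\end{equation}
The coefficients of $h_{fk}$ and $g_{fk}$ are smooth in $\theta$, being the solutions of injective linear systems with smooth data. The matrix $(g_{fk})$ is the inverse transpose of $(h_{fk})$, so $\sum_kg_{fk}h_{fk}=1$. For each $f$ there is thus an index $k=k(f)$ with $g_{fk}h_{fk}\ne0$. The degree bounds force $\nu_k=\hat\nu_f$, and $g_{fk}$ is independent of $s$. We shrink the ball so that these $g_{fk}$ do not vanish on it.

\emph{Step 3: each competing edge depends on one edge.} Fix $f$, let $k=k(f)$, and let $l\ne k$. Then $R=g_{fl}/g_{fk}$ is a polynomial in $s$ of degree less than $2\nu_k$. We show that $R=0$.

For fixed $s>0$, the map $\theta\mapsto y(s)\in\R_+^e$ is a submersion, and \eqref{forms} reads
\begin{equation}\label{dy}
d\hat y_f(s)=\sum_j\kappa_j\,dy_j(s),\qquad\kappa_j=g_{fj}(s)\,\frac{p_j(s)^2}{\hat p_f(s)^2}.
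\end{equation}
Locally, therefore, $\hat y_f(s)$ is a function of $y(s)$, and so are its partial derivatives $\kappa_j$. Hold all edges other than $k$ fixed. Then
\[
R(s)=\frac{\kappa_l}{\kappa_k}\,\frac{p_k(s)^2}{p_l(s)^2}=\Psi_s\big(p_k(s),q_k(s)\big),
\]
where $\Psi_s$ is smooth and locally homogeneous of degree two.

Let $w\in\R^2$. The second derivative of $R$ along the variation $(\delta p_k,\delta q_k)=s^dw$ is $s^{2d}\,w^T(\nabla^2\Psi_s)w$. For both $d=0$ and $d=\nu_k$, this must be a polynomial in $s$ of degree less than $2\nu_k$. Hence $\nabla^2\Psi_s=0$. By Euler's identity $\Psi_s=0$, and so $R=0$.

\emph{Step 4: recovery of the network.} Each row of the invertible matrix $(g_{fk})$ has exactly one nonzero entry. We may therefore relabel the edges of $\hat\N$ so that $k(f)=f$. For each $s>0$, equation \eqref{dy} shows that locally $\hat y_k(s)=\Phi_k(y_k(s))$, with $\Phi_k$ smooth and positive. Since $\hat Y(s)=Y(s)$, Lemma~\ref{static} applies. The two graphs are isomorphic with their edge labels, and $\hat y_k(s)=y_k(s)$ for all $s>0$. The pair $(p_k,q_k)$ is coprime and $\hat\nu_k=\nu_k$, so $(\hat p_k,\hat q_k)$ is proportional to it. Thus $\hat\N$ is isomorphic to $\N$, contrary to Step 1.\hfill$\Box$

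\medskip
The assumption $\nu_k\ge2$ was used only for the one extra degree of independence in Step 2. Without that extra degree we still have the following result.

\begin{theorem}\label{finitethm}
Fix a graph with at least three boundary vertices, and orders $\nu_k\ge1$. For generic coefficients, a core solves Problem~\ref{mainprob}, and there are only finitely many solutions up to isomorphism.
\end{theorem}

\textit{Proof.} By Lemma~\ref{core}, assume that $\G$ is irreducible. Scale every pair $(p_k,q_k)$ so that its coefficients sum to one. The networks with a given graph and orders then form a semialgebraic set whose dimension is their size. By \eqref{dY} and Lemma~\ref{independence}, the map $\N\mapsto Y$ is an immersion on a generic semialgebraic set $\Omega$. Its fibers in $\Omega$ are discrete and semialgebraic, hence finite.

Fix a graph and orders for $\hat\N$ with $|\hat\N|\le|\N|$. The set of pairs $(\N,\hat\N)$ with $\N\in\Omega$ and $\hat Y=Y$ projects to its second component with finite fibers. So it has dimension at most $|\hat\N|$. Its fiber over a generic $\N$ is therefore finite, and is empty if $|\hat\N|<|\N|$.\hfill$\Box$

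\medskip
The following example shows that uniqueness does not extend to edges of order one.

\begin{example}\label{twostars}
Take three boundary vertices joined in a triangle, and two internal vertices, each the center of a star joining it to all three. This graph is irreducible. Give all nine edges order one.

Choose a generic star of the form \eqref{weak}. Its admittance matrix is a constant plus three polar parts. Each polar part has three parameters, since $r_\mu\in\R^3$ has coordinate sum zero. The map from the nine parameters of the star to its polar parts is a local diffeomorphism. Otherwise some nonzero variation would change $Y$ only by a constant. Adding constants to the admittances of a triangle would cancel this change, contradicting Lemma~\ref{independence} for a star with a triangle.

Now take two stars close to the chosen one, with polar parts $(\pi_1,\pi_2,\pi_3)$ and $(\pi_1',\pi_2',\pi_3')$, and a triangle close to a fixed generic one with positive coefficients. Assume that all nine poles are distinct. There are nearby stars with polar parts $(\pi_1',\pi_2,\pi_3)$ and $(\pi_1,\pi_2',\pi_3')$. Substituting them changes $Y$ by a small constant symmetric matrix with zero row sums. We cancel it by adding small constants to the admittances of the triangle.

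The two networks have the same size and the same $Y$, and they are not isomorphic. In either one, the terminal trajectories with $\psi=0$ form a space of dimension at most $\deg D=9$. The controllable part of the behavior is determined by $Y$, has $\psi$ free, and already contains nine independent such trajectories, one for each pole \cite{PW}. Hence both behaviors equal this controllable part. Uniqueness thus fails on an open set of coefficients.
\end{example}

\section{Application to RLC Circuits and Power Networks}

Suppose first that all edges have the same order, as in \cite{CT}. A network with at most $e$ edges of order at most $\nu$ has size at most $(2\nu+1)e$. Theorem~\ref{mainthm} therefore gives the following corollary.

\begin{corollary}\label{corkron}
Let $\N$ be a generic network on an irreducible graph, with all edges of order $\nu\ge2$. Every nonisomorphic network with the same terminal behavior and edges of order at most $\nu$ has more edges than $\N$.
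\end{corollary}

Under the proportionality condition of \cite{CT}, a network on the same graph reduces to at most $b(b-1)/2$ edges. Corollary~\ref{corkron} shows that after an arbitrarily small perturbation of the coefficients, not even one edge can be saved without raising the order.

These generic networks include passive circuits. A resistor in parallel with $\nu$ series RL branches has admittance $1/r_0+\sum_{j=1}^\nu1/(r_j+s\ell_j)$. By partial fractions, the element values are local coordinates on the admittances of order $\nu$ wherever the ratios $r_j/\ell_j$ are distinct. The same holds for series RC branches with distinct time constants. So for $\nu\ge2$, Theorem~\ref{mainthm} and Corollary~\ref{corkron} apply to circuits built from such components, for almost all element values.

A transmission line is inductive at high frequency, so its admittance is not generic in the above sense. By a \emph{line with $\nu$ sections} we mean an edge whose impedance, written in lowest terms, is
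\begin{equation}\label{line}
\frac{p(s)}{q(s)}=r+s\ell+\sum_{j=1}^\nu\frac{s\,\ell_jr_j}{r_j+s\ell_j},
\end{equation}
with positive element values. This is a series RL line followed by $\nu$ parallel RL sections, which model the dependence of its resistance and inductance on frequency.

\begin{corollary}\label{corline}
Let $\G$ be irreducible, and let each of its $e$ edges be a line with $\nu\ge3$ sections. For almost all element values, every network of at most $e$ lines with $\nu$ sections that has the same terminal behavior is isomorphic to the given one.
\end{corollary}

\textit{Proof.} Consider the family of networks with $\deg p_k\le\nu+1$ and $\deg q_k\le\nu$. Up to scaling of the pairs $(p_k,q_k)$, generic element values in \eqref{line} are local coordinates on this family. The family contains the networks of order $\nu$, and $3\nu-1\ge2\nu+2$. By Lemma~\ref{independence}, the $W_k$ are independent with coefficients in $\R[s]_{2\nu+2}$ at some point of the family, hence at a generic point.

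Repeat the proof of Theorem~\ref{mainthm} with both networks subject to these degree bounds. The forms $\omega_k$ now map onto $\R[s]_{2\nu+1}$, and the $\hat\omega_f$ take values in this space. In Step 2, comparison of dimensions gives $\hat e=e$ directly, and all $h_{fk}$ and $g_{fk}$ are independent of $s$. In Step 3, $R$ is independent of $s$, so the argument applies with $d=0$ and $d=\nu$. Step 4 is unchanged.\hfill$\Box$

\medskip
Corollary~\ref{corline} does not cover lines with fewer than three sections. For the short line model, which has none, irreducibility is not enough to recover the network from $Y$. A triangle of internal vertices joined to the boundary by three legs has twelve element values. Its admittance matrix is a sum of at most three simple fractions of rank one, and so depends on at most nine parameters.

All these results concern exact equivalence. They give no reconstruction algorithm or bound on the effect of noise, and they do not exclude accurate approximate reductions.

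\end{document}
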